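\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{A Note on Sparsification by Frames\\ with D-RIP Constants of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\ell_1$-analysis with a tight frame, the sharp bound on the
Dictionary-Restricted Isometry Property (D-RIP) constant is known at each single
order; at order $2k$ it is $\delta_{2k}<1/\sqrt2$. This note uses many orders at
once. Given arbitrary lower isometry bounds at the orders $k,\dots,m$ and an upper
bound at order $m\ge 2k$, we find a criterion for stable recovery that is exact up to
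one unit of sparsity. For the usual constants it shows that
$\sum_{s=k+1}^m\sqrt{(1-\delta_s)/(s-k)}>\pi\sqrt{k/2}$ is sufficient, and the
constant here is best possible for every $k$. The sparsity guaranteed in this way
can exceed the best one given by the single-order bounds by a factor of order
$\log^2 d$, where $d$ is the number of frame vectors.
\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through a matrix
$\Phi\in\R^{n\times p}$ as
\[
y=\Phi\beta+z,\qquad \|z\|_2\le\varepsilon .
\]
Let $D\in\R^{p\times d}$ be a tight frame, normalized throughout so that $DD^*=I$.
For signals whose coefficient vector $D^*\beta$ is nearly sparse, Cand\`es, Eldar,
Needell and Randall \cite{CENR} studied the estimator
\begin{equation}\label{eq:prog}
\hat\beta\in\mathop{\rm argmin}_{\gamma\in\R^p}\|D^*\gamma\|_1
\quad\mbox{subject to}\quad\|y-\Phi\gamma\|_2\le\varepsilon
\end{equation}
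by means of the following constants. A vector is called $s$-sparse if at most $s$ of
its entries are nonzero.

\begin{definition}
The D-RIP constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that every
$s$-sparse $x\in\R^d$ satisfies
\[
(1-\delta)\|Dx\|_2^2\le\|\Phi Dx\|_2^2\le(1+\delta)\|Dx\|_2^2 .
\]
\end{definition}

The goal is an estimate
\begin{equation}\label{eq:goal}
\|\beta-\hat\beta\|_2\le C_0\varepsilon
+C_1\frac{\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k},
\end{equation}
where $x_{\max(k)}$ retains the $k$ entries of $x$ of largest magnitude. It was
proved for $\delta_{2k}<0.08$ in \cite{CENR} and, after intermediate improvements,
for $\delta_{2k}<2/3$ by Baker \cite{Baker}. Zhang and Li \cite{ZL} reached
$\delta_{2k}<1/\sqrt2$. More generally, \eqref{eq:goal} holds under either of the
conditions
\begin{equation}\label{eq:single}
\delta_{tk}<\sqrt{\frac{t-1}{t}}\quad\Big(t\ge\frac43\Big),\qquad\qquad
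\delta_{tk}<\frac{t}{4-t}\quad\Big(t<\frac43,\ tk\ge2\Big);
\end{equation}
see Chen and Li \cite{CL} and Huang, Wang, Zhang and Wang \cite{HWZW}. For $D=I$
these bounds come from \cite{CZ,ZL2}, and Cai and Zhang \cite{CZ} showed that none of
them can be raised uniformly in $k$. The same thresholds were recently obtained for
the LASSO \cite{Zhang}. Some early conditions mix two orders, such as
$\delta_{3k}+3\delta_{4k}<2$ in \cite{CRT} and $9\delta_{2k}+4\delta_{4k}<5$ in
\cite{LML}. Both force $\delta_{2k}<1/2$, so they are contained in
\eqref{eq:single}.

Although each bound in \eqref{eq:single} is sharp, recovery can be guaranteed when
all of them fail by a wide margin, because the contributions of different orders add
up. To describe this exactly we separate lower and upper isometry bounds, as in
\cite{DG,FL}. Fix integers $k\ge1$, $m\ge2k$ and numbers
$U>L_k\ge\dots\ge L_m>0$, and consider the hypothesis
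\begin{equation}\label{eq:profile}
L_s\|Dx\|_2^2\le\|\Phi Dx\|_2^2\le U\|Dx\|_2^2
\qquad(x\mbox{ $s$-sparse},\ k\le s\le m).
\end{equation}

\begin{definition}
A \emph{shape} is a nonincreasing function $f:(0,\infty)\to[0,1]$ of bounded support
that equals $1$ on $(0,k]$. It is \emph{admissible} if
\[
U\int_s^\infty f^2\ \ge\ L_s\int_0^\infty f^2\qquad\mbox{for } s=k,\dots,m .
\]
We put $\Gamma=\inf\frac1k\int_k^\infty f$, the infimum being over all admissible
shapes.
\end{definition}

The number $\Gamma$ depends only on $k$ and the ratios $L_s/U$. It is finite, since
the indicator of a long interval $(0,N]$ is admissible. We say that a matrix
\emph{fails at sparsity $k'$} if, for $D=I$ and $\varepsilon=0$, some $k'$-sparse
signal $\beta$ is not a solution of \eqref{eq:prog}.

\begin{theorem}\label{thm:main}
{\rm(i)} Let $\Gamma>1$. For every tight frame $D$ and every $\Phi$ satisfying
\eqref{eq:profile}, each solution of \eqref{eq:prog} obeys \eqref{eq:goal} with
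\[
C_0=\frac{16\,\Gamma}{(\Gamma-1)\sqrt{L_m}},\qquad
C_1=\frac{4\sqrt2\,\Gamma}{\Gamma-1}.
\]
{\rm(ii)} Let $\Gamma\le1$. Then some matrix satisfies \eqref{eq:profile} with $D=I$
and fails at sparsity $k+1$.
\end{theorem}

When the lower bounds form a convex sequence, $\Gamma$ has a closed form up to one
term of a sum.

\begin{proposition}\label{prop:closed}
Put $L_{m+1}=0$ and $a_s=\sqrt{k(L_s-L_{s+1})/(U-L_k)}$. Then
$k\Gamma\ge\sum_{s=k+1}^m a_s$. If $1\ge a_k\ge\dots\ge a_m$, then also
$k\Gamma\le\sum_{s=k}^m a_s$.
\end{proposition}

For the usual D-RIP constants, Theorem \ref{thm:main} leads to a series test.

\begin{theorem}\label{thm:series}
{\rm(i)} Let $D$ be any tight frame. Suppose that $\delta_m<1$ and
\begin{equation}\label{eq:series}
W:=\frac1{\sqrt k}\sum_{s=k+1}^m\sqrt{\frac{1-\delta_s}{s-k}}\ >\ \frac{\pi}{\sqrt2}.
\end{equation}
Then \eqref{eq:goal} holds with the constants of Theorem \ref{thm:main}, where
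$\Gamma$ is replaced by $\sqrt2\,W/\pi$ and $L_m$ by $1-\delta_m$.

{\rm(ii)} For every $k\ge1$ and $c<\pi/\sqrt2$, there are a matrix that fails at
sparsity $k$ and an order $m$ for which $\delta_m<1$ and $W>c$.

{\rm(iii)} Let $\Delta_k=\dots=\Delta_{2k}\le\Delta_{2k+1}\le\dots\le\Delta_m<1$ be
any numbers which give $W\le\frac12$ when substituted for the $\delta_s$. Then some
matrix with $\delta_s\le\Delta_s$ for $k\le s\le m$ fails at sparsity $k$.
\end{theorem}

If only some widely spaced orders are known, the following form is more efficient.

\begin{corollary}\label{cor:add}
Let $2\le t_1<\dots<t_r$ with all $t_ik$ integers, let
$\Delta_1,\dots,\Delta_r\in[0,1)$, and put
\[
A=\sum_{i=1}^r\sqrt{2(t_i-1)(1-\Delta_i)} .
\]
{\rm(i)} Suppose that $t_{i+1}-1\ge\lambda(t_i-1)$ for some $\lambda>1$ and all
$i<r$, and that $A>\frac{\sqrt\lambda+1}{\sqrt\lambda-1}$. Then the bounds
$\delta_{t_ik}\le\Delta_i$ $(1\le i\le r)$ imply \eqref{eq:goal} for every tight
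frame, with $C_0,C_1$ depending only on $A$, $\lambda$ and $\Delta_r$.

{\rm(ii)} If $A^2<\frac{4t_1-5}{4t_1-2}$, then some matrix with
$\delta_{t_ik}\le\Delta_i$ $(1\le i\le r)$ fails at sparsity $k$.
\end{corollary}

Several remarks come before the proofs. First, Theorem \ref{thm:main} contains
\eqref{eq:single} for all $t\ge2$, and in particular the conditions on $\delta_{2k}$
in \cite{Baker,ZL}. Indeed, let $m=tk$, $\delta_m\le\delta$ with $0<\delta<1$,
$U=1+\delta$ and $L_s=1-\delta$ for all $s$. Write $\ell=L_m/U$ and $q=t-1$. An
admissible $f$ has $a:=f(m)>0$ and
\[
(1-\ell)\,a\Big(\int_k^\infty f-kqa\Big)\ge(1-\ell)\int_m^\infty f^2
\ge\ell\int_0^mf^2\ge\ell k(1+qa^2).
\]
Hence $\frac1k\int_k^\infty f\ge(qa+\ell/a)/(1-\ell)$, and
$\Gamma\ge2\sqrt{q\ell}/(1-\ell)=\sqrt{q(1-\delta^2)}/\delta$. This exceeds $1$ when
$\delta<\sqrt{(t-1)/t}$.

Second, the new conditions reach well outside \eqref{eq:single}. By Corollary
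\ref{cor:add}, the bounds $\delta_{2k}\le0.82$ and $\delta_{101k}\le0.998$ together
suffice, while the separate thresholds are $0.707\ldots$ and $0.995\ldots$. With more
orders the gain is unbounded. At an order $s\ge2k$, \eqref{eq:single} requires
$1-\delta_s>k/(2s)$. By Theorem \ref{thm:series} it is enough that, for some integer
$T>2$,
\[
1-\delta_s\ \ge\ \frac{5}{\ln^2(T/2)}\cdot\frac ks\qquad\mbox{for }2k\le s\le Tk,
\]
because then $W\ge\frac{\sqrt5}{\ln(T/2)}\sum_{s=2k}^{Tk}\frac1s\ge\sqrt5>\pi/\sqrt2$.
The note ends with a matrix for which \eqref{eq:single} certifies no $k\ge4$, whereas
\eqref{eq:series} certifies $k$ of order $\ln^2d$.

Third, all converse statements concern conditions meant to hold for every tight
frame, and the examples have $D=I$. Theorem \ref{thm:main} is exact, up to one unit
of sparsity, for the hypothesis \eqref{eq:profile}, which has a single upper bound.
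For an individual sequence of bounds on the symmetric constants $\delta_s$,
$s\ge2k$, we do not determine the exact boundary. Theorem \ref{thm:series} places it
between $W=1/2$ and $W=\pi/\sqrt2$, and Corollary \ref{cor:add} shows that it tends to
$A=1$ as $t_1,\lambda\to\infty$.

The proof uses the following special case of the convex sparse decomposition of Cai
and Zhang \cite{CZ} and Xu and Xu \cite{XX}, written in the language of probability.

\begin{lemma}\label{lem:sample}
If $\alpha\in[0,1]^N$ and $\sum_i\alpha_i=r$ is an integer, then there is a random
set $S$ of exactly $r$ indices with $\E\one_S=\alpha$.
\end{lemma}

Indeed, a point of this polytope that has one fractional coordinate has two, and so
is not a vertex.

The next lemma is the main step. It replaces a null vector by one monotone function,
with the same $\ell_1$ tail, whose energy is spread out at all orders
simultaneously.

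\begin{lemma}\label{lem:key}
Let $k<m\le d$ and $\ell_k,\dots,\ell_m\in(0,1)$. Let $B$ be a symmetric $d\times d$
matrix such that
\[
0\le\langle Bx,x\rangle\le(1-\ell_s)\|x\|_2^2
\qquad(x\mbox{ $s$-sparse},\ k\le s\le m).
\]
Suppose that $Bv=v$, where $v\ne0$ and $v_1\ge\dots\ge v_d\ge0$. Put
$H^2=\sum_{i\le k}v_i^2$ and $M_j=\sum_{i>j}v_i$. Then there is a nonincreasing
function $F\ge0$ on $(0,\infty)$, of bounded support, with
$F\le\max\{v_{k+1},M_k/(m-k)\}$, $\int_0^\infty F=M_k$ and
\begin{equation}\label{eq:key}
\int_{s-k}^\infty F^2\ \ge\ \ell_s\Big(H^2+\int_0^\infty F^2\Big)
\qquad(k\le s\le m).
\end{equation}
\end{lemma}

\begin{proof}
We split $v$ by the rule that appears in the formula for the $k$-support norm
\cite{AFS}. Let $b$ be the least integer in $[k,m-1]$ with $(m-b)v_{b+1}\le M_b$. It
exists because $m-1$ has this property. Put $\nu=M_b/(m-b)$. If $b>k$, minimality
gives $(m-b+1)v_b>v_b+M_b$, that is,
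\begin{equation}\label{eq:sorted}
v_b>\nu .
\end{equation}
Let $u=(v_1,\dots,v_b,0,\dots,0)^\top$. Since $v_i\le\nu$ for $i>b$, Lemma
\ref{lem:sample} provides a random set $S\subset\{b+1,\dots,d\}$ of size $m-b$ such
that
\[
Z=u+\nu\one_S\qquad\mbox{satisfies}\qquad \E Z=v .
\]
(If $\nu=0$, any fixed set of this size will do.) For a nonrandom vector $x$ we have
$\E\langle BZ,x\rangle=\langle Bv,x\rangle=\langle v,x\rangle$. Define real numbers
\[
\mu=\frac{\E\langle BZ,\one_S\rangle}{m-b},\qquad
P=\E\langle BZ,Z\rangle=\|u\|_2^2+(m-b)\mu\nu .
\]

For each $s\in\{k,\dots,m\}$ we now choose an $s$-sparse test vector $X_s$. If
$s\le b$, let $X_s=(v_1,\dots,v_s,0,\dots,0)^\top$. If $s>b$, let
$X_s=u+\mu\one_{S'}$, where, given $S$, the set $S'$ is uniformly distributed among
the subsets of $S$ of size $s-b$. In both cases $P_s:=\|X_s\|_2^2$ is positive and
nonrandom, and
\[
\E\langle BZ,X_s\rangle=P_s .
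\]
For $s\le b$ this says that $\langle v,X_s\rangle=P_s$. For $s>b$ we have
$\E[\one_{S'}\mid S]=\frac{s-b}{m-b}\one_S$, so the left side is
$\|u\|_2^2+(s-b)\mu^2=P_s$.

Both $Z$ and $X_s$ are supported in $\{1,\dots,b\}\cup S$. This set has $m$ elements,
so $B$ is positive semidefinite on the vectors supported in it. The Cauchy--Schwarz
inequality, first for this form and then for the expectation, gives
\[
P_s^2\le\E\langle BZ,Z\rangle\;\E\langle BX_s,X_s\rangle\le P\,(1-\ell_s)P_s .
\]
Therefore $P>0$ and
\begin{equation}\label{eq:Ps}
P-P_s\ge\ell_sP\qquad(k\le s\le m).
\end{equation}
The case $s=m$ shows that $(m-b)\mu(\nu-\mu)=P-P_m>0$. As $\nu\ge0$, this forces
$0<\mu<\nu$.

Let $F$ take the values $v_{k+1},\dots,v_b$ on the first $b-k$ unit intervals, the
value $\mu$ on the next interval of length $M_b/\mu$, and the value $0$ afterwards.
By \eqref{eq:sorted}, $F$ is nonincreasing. It is at most $v_{k+1}$ if $b>k$, and at
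most $\nu=M_k/(m-k)$ if $b=k$. Also $\int F=M_k$ and
$H^2+\int F^2=\|u\|_2^2+\mu M_b=P$. Since $M_b/\mu>m-b$, we have
$H^2+\int_0^{s-k}F^2=P_s$ for $k\le s\le m$. Thus \eqref{eq:Ps} is \eqref{eq:key}.
\end{proof}

We can now prove the recovery statement.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $h=\hat\beta-\beta$, which we may assume nonzero. Put $v=D^*h$ and
$\sigma=\|D^*\beta-(D^*\beta)_{\max(k)}\|_1$. Nothing changes if we permute the
columns of $D$, change their signs, or append zero columns. So we assume that
$d\ge m$ and $v_1\ge\dots\ge v_d\ge0$, and we use $H$ and $M_k$ as in Lemma
\ref{lem:key}.

The proof begins as in \cite{CENR,Baker}. Both $\beta$ and $\hat\beta$ are feasible,
so $\|\Phi h\|_2\le2\varepsilon$. If $\Omega$ indexes the $k$ largest entries of
$D^*\beta$ in magnitude, then $\|D^*\hat\beta\|_1\le\|D^*\beta\|_1$ and the triangle
inequality give $\sum_{i\notin\Omega}v_i\le\sum_{i\in\Omega}v_i+2\sigma$. This
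remains true with $\{1,\dots,k\}$ in place of $\Omega$. With
$R=H+2\sigma/\sqrt k$, we obtain
\begin{equation}\label{eq:cone}
M_k\le\sqrt k\,R,\qquad v_{k+1}\le\frac R{\sqrt k},\qquad
\|h\|_2^2=\|v\|_2^2\le H^2+v_{k+1}M_k\le2R^2 .
\end{equation}
Put $\zeta=2\varepsilon/(\sqrt{L_m}\,\|h\|_2)$. It is enough to prove that
\begin{equation}\label{eq:claim}
K:=H^2-8\zeta R^2\ \le\ R^2/\Gamma .
\end{equation}
Indeed, $H^2/R^2\ge1-4\sigma/(\sqrt kR)$, so \eqref{eq:claim} and \eqref{eq:cone}
yield
\[
1-\frac1\Gamma\le8\zeta+\frac{4\sigma}{\sqrt k\,R}
\le\frac1{\|h\|_2}\Big(\frac{16\,\varepsilon}{\sqrt{L_m}}
+\frac{4\sqrt2\,\sigma}{\sqrt k}\Big),
\]
which is the assertion.

To prove \eqref{eq:claim} we may assume $K>0$, and then $\zeta<1/8$. A standard
rank-one perturbation removes the noise. The matrix
$\Psi=\Phi(I-hh^*/\|h\|_2^2)$ annihilates $h$ and differs from $\Phi$ by at most
$\zeta\sqrt{L_m}$ in operator norm. Hence, for $s$-sparse $x$ and $k\le s\le m$,
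\[
(1-\zeta)^2L_s\|Dx\|_2^2\le\|\Psi Dx\|_2^2\le(1+\zeta)^2U\|Dx\|_2^2 .
\]
We pass to the coefficient space, much as the complementary frame is used in
\cite{ZL,HWZW}, by setting
\[
B=D^*\Big(I-\frac{\Psi^*\Psi}{(1+\zeta)^2U}\Big)D .
\]
Since $Dv=h$, we have $Bv=v$. Since $\|Dx\|_2\le\|x\|_2$ and
$(1-\zeta)^2/(1+\zeta)^2\ge1-4\zeta$, Lemma \ref{lem:key} applies with
$\ell_s=(1-4\zeta)L_s/U$. Let $F$ be the function it provides, and let $Q=\int F^2$.
By \eqref{eq:cone} and $m\ge2k$,
\[
F\le R/\sqrt k,\qquad \int_0^\infty F\le\sqrt k\,R,\qquad Q\le R^2 .
\]
In particular $H^2+Q\le2R^2$, so \eqref{eq:key} gives
\begin{equation}\label{eq:tails}
U\int_{s-k}^\infty F^2\ge(1-4\zeta)L_s(H^2+Q)\ge L_s(K+Q).
\end{equation}

Finally we stretch $F$ by the factor $\kappa=R^2/K\ge1$. Let $f=1$ on $(0,k]$ and
$f(k+x)=\frac{\sqrt k}{R}F(x/\kappa)$ for $x>0$. This is a shape, and
\[
\int_0^\infty f^2=\frac kK(K+Q),\qquad
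\int_s^\infty f^2=\frac kK\int_{(s-k)/\kappa}^\infty F^2
\ge\frac kK\int_{s-k}^\infty F^2 .
\]
By \eqref{eq:tails}, $f$ is admissible. Therefore
$\Gamma\le\frac1k\int_k^\infty f\le\kappa$, which is \eqref{eq:claim}.
\end{proof}

All our examples are multiples of projections with a one-dimensional kernel, a type
used for a single order by Davies and Gribonval \cite{DG} and by Cai and Zhang
\cite{CZ}. Given a shape $f$, let $g$ be the finite nonincreasing vector formed by
the nonzero numbers $g_i=(\int_{i-1}^if^2)^{1/2}$, and put
\[
\Phi_f=\sqrt U\Big(I-\frac{gg^*}{\|g\|_2^2}\Big).
\]
An $s$-sparse $x$ has $\langle g,x\rangle^2\le\|x\|_2^2\int_0^sf^2$, and hence
\begin{equation}\label{eq:proj}
U\,\frac{\int_s^\infty f^2}{\int_0^\infty f^2}\,\|x\|_2^2
\le\|\Phi_fx\|_2^2\le U\|x\|_2^2 .
\end{equation}
The vectors $g_{\max(k')}$ and $g_{\max(k')}-g$ have the same image. So $\Phi_f$
fails at sparsity $k'$ whenever $\sum_{i>k'}g_i<\sum_{i\le k'}g_i$. In particular:
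\begin{itemize}
\item[$(*)$] if $f$ is constant on each interval $(i-1,i]$ and $\int_k^\infty f<k$,
then $\Phi_f$ fails at sparsity $k$.
\end{itemize}
For any shape we have $g_i\le f(i-1)\le\int_{i-2}^{i-1}f$ when $i\ge2$, so that
\begin{equation}\label{eq:shift}
\sum_{i>k+1}g_i\le\int_k^\infty f .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\theta=L_k/(3U)$ and choose an admissible $f$ with $\int_k^\infty f<k+\theta$.
By \eqref{eq:proj}, $\Phi_f$ satisfies \eqref{eq:profile}. Admissibility at $s=k$
and \eqref{eq:shift} give
\[
3\theta k\le\sum_{i>k}g_i^2\le g_{k+1}\sum_{i>k}g_i
\le g_{k+1}(1+k+\theta)\le3k\,g_{k+1}.
\]
Thus $g_{k+1}\ge\theta$, and $\sum_{i>k+1}g_i<k+\theta\le\sum_{i\le k+1}g_i$.
\end{proof}

What remains is to estimate $\Gamma$.

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Set $a_s=0$ for $s>m$. For $k\le s\le m$ we have
$\sum_{i\ge s}a_i^2=kL_s/(U-L_k)$. Under the monotonicity assumption, the function
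equal to $1$ on $(0,k]$ and to $a_s$ on $(s,s+1]$, $s\ge k$, is therefore an
admissible shape. This proves the upper bound.

Now let $f$ be any admissible shape. The condition at $s=k$ gives
$\int_0^\infty f^2\ge kU/(U-L_k)$, and hence
$\sum_{i\ge s}g_{i+1}^2\ge\sum_{i\ge s}a_i^2$ for all $s\ge k$. In the following sums
$i$ runs over the indices $i>k$ with $g_{i+1}>0$, which include $k+1,\dots,m$. The
weights $1/g_{i+1}$ are nondecreasing, so summation by parts gives
$\sum a_i^2/g_{i+1}\le\sum g_{i+1}$. By the Cauchy--Schwarz inequality and
\eqref{eq:shift}, $\sum a_i\le\sum g_{i+1}\le\int_k^\infty f$.
\end{proof}

For the last two proofs we write $\varphi(x)=f(k+x)$, $x>0$. Suppose that weights
$w_1,\dots,w_{m-k}\ge0$ satisfy
\begin{equation}\label{eq:weights}
\sum_{j<N}w_j\sqrt{N-j}\le N\qquad\mbox{for all real }N>0 .
\end{equation}
We claim that
\begin{equation}\label{eq:dual}
\Gamma\ \ge\ \sum_{j=1}^{m-k}w_j\sqrt{\frac{L_{k+j}}{Uk}} .
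\end{equation}
To see this, let $f$ be admissible and let $N(\xi)$ be the length of the interval
$\{\varphi>\xi\}$. Then $\varphi=\int_0^1\one_{(0,N(\xi))}\,d\xi$ almost everywhere,
and Minkowski's inequality gives
\[
\sqrt{\frac{kL_{k+j}}U}\le\Big(\int_j^\infty\varphi^2\Big)^{1/2}
\le\int_0^1\sqrt{\max\{N(\xi)-j,0\}}\,d\xi .
\]
Multiply by $w_j$ and sum over $j$. By \eqref{eq:weights} the right side becomes at
most $\int_0^1N(\xi)\,d\xi=\int_k^\infty f$, and \eqref{eq:dual} follows. For the
weights used next, this estimate amounts to the classical Stechkin inequality with
constant $\pi/2$; see \cite{JU}.

\begin{proof}[Proof of Theorem \ref{thm:series}]
(i) Since $W\le2\sqrt{(m-k)/k}$ and $\pi/\sqrt2>2$, condition \eqref{eq:series}
forces $m>2k$. Hypothesis \eqref{eq:profile} holds with $U=2$ and $L_s=1-\delta_s$.
The weights $w_j=2/(\pi\sqrt j)$ satisfy \eqref{eq:weights}, because
\[
\sum_{j<N}\sqrt{\frac{N-j}j}\le\int_0^N\sqrt{\frac{N-x}x}\,dx=\frac{\pi N}2 .
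\]
So \eqref{eq:dual} gives $\Gamma\ge\sqrt2\,W/\pi>1$, and Theorem \ref{thm:main}(i)
applies.

(ii) For an integer $N>k$, let $\varphi=a\one_{(0,N]}$ with $a=k/(N+1)$. Put
\[
\tau_j=\frac{(N-j)a^2}{k+Na^2},\qquad U=\frac2{1+\tau_0},\qquad m=k+N-1 .
\]
By $(*)$, $\Phi_f$ fails at sparsity $k$. Since $U-1=1-U\tau_0$, \eqref{eq:proj}
shows that $\delta_{k+j}\le1-U\tau_j<1$ for $0\le j<N$. Thus
\[
W\ge\sqrt{\frac{U}{k(k+Na^2)}}\;a\sum_{j=1}^{N-1}\sqrt{\frac{N-j}j}.
\]
As $N\to\infty$ we have $U\to2$ and $Na^2\to0$, and the right side tends to
$\pi/\sqrt2$.

(iii) Put $e_j=1-\Delta_{k+j}$ for $0\le j\le m-k$, and $e_{m-k+1}=0$. The first $k$
terms of the series show that $\sqrt{e_k}\le W\le\frac12$. Hence $U:=7/4$ is at most
$1+\Delta_s$ for all $s$. Define $\varphi\ge0$ by
\[
\varphi^2=\frac{4k}5\sum_{j=k}^{m-k}\frac{e_j-e_{j+1}}{j}\,\one_{(0,2j]} .
\]
Then $\varphi^2\le4e_k/5<1$, so $f$ is a shape, and
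$\int_0^\infty f^2=k+8ke_k/5\le7k/5$. For $0\le i\le m-k$, the terms with $j\ge i$
give
\[
U\int_i^\infty\varphi^2\ge\frac74\cdot\frac{4k}5\,e_i\ge e_i\int_0^\infty f^2 .
\]
By \eqref{eq:proj}, $\Phi_f$ has $\delta_s\le\Delta_s$ for $k\le s\le m$. On
$(2j-2,2j]$, $1\le j\le m-k$, we have $\varphi^2\le4ke_j/(5j)$. It follows that
$\int\varphi\le2\sqrt{4/5}\,kW<k$, and $(*)$ applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:add}]
Write $q_i=t_i-1$.

(i) Take $m=t_rk$, $U=2$ and $L_s=1-\delta_s$. For $N>0$, consider the numbers
$2\sqrt{q_ik(N-q_ik)}/N$ with $q_ik<N$. The one with the largest index, say $i_0$, is
at most $1$. The one with index $i<i_0$ is at most
$2\sqrt{q_i/q_{i_0}}\le2\lambda^{-(i_0-i)/2}$. Their sum is thus at most
$\Lambda:=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}$. So \eqref{eq:weights} holds for
$w_{q_ik}=2\sqrt{q_ik}/\Lambda$, all other weights being zero. Now \eqref{eq:dual}
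gives $\Gamma\ge A/\Lambda>1$.

(ii) Put $U=2-\frac1{2q_1}$ and $c=1+\frac1{2q_1}$, so that the assumption reads
$2cA^2<U$. As $A<1$, we have $1-\Delta_i<\frac1{2q_1}$, and hence $U\le1+\Delta_i$.
Let
\[
\varphi=\sum_{i=1}^r\sqrt{\frac{c(1-\Delta_i)}{Uq_i}}\;\one_{(0,2q_ik]} .
\]
Then $\int\varphi=kA\sqrt{2c/U}<k$. Since $\varphi$ equals its maximum on
$(0,2q_1k]$, we get $\varphi<\frac1{2q_1}$. So $f$ is a shape and
$\int_0^\infty f^2\le ck$. Moreover
$U\int_{q_ik}^\infty\varphi^2\ge ck(1-\Delta_i)$. By \eqref{eq:proj} and $(*)$, the
matrix $\Phi_f$ has the required properties.
\end{proof}

We close with the example announced earlier. Let $D=I$, let $g_i=1/\sqrt{i(i+1)}$ for
$1\le i\le d$, and let $\Phi=I-gg^*/\|g\|_2^2$. For $2\le s\le d$, the extreme values
of $\|\Phi x\|_2^2$ on $s$-sparse unit vectors are $1$ and
\[
\frac{\sum_{i>s}g_i^2}{\|g\|_2^2}=\frac{d-s}{d(s+1)}<\frac1{s+1}.
\]
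Every multiple of $\Phi$ therefore has $\delta_s>s/(s+2)\ge\frac12$ for all $s\ge2$.
This rules out the second condition in \eqref{eq:single}, and the first one requires
$k<s(1-\delta_s^2)<4$. Any $r$ orders $s\ge2k$ give $A<2r/\sqrt k$, so by Corollary
\ref{cor:add}(ii) bounds on $r$ such constants cannot certify any $k\ge8r^2$.

In contrast, for $k<s\le m=\lfloor d/2\rfloor$ the matrix $\Phi$ has
$(1-\delta_s)/(s-k)\ge1/(2s^2)$, whence
\[
\frac{\sqrt2\,W}{\pi}\ge\frac1{\pi\sqrt k}\ln\frac{d}{2k+2}.
\]
For large $d$ and $k=\lfloor(\ln d)^2/50\rfloor$ the right side is at least $2$, and
Theorem \ref{thm:series} gives \eqref{eq:goal} with $C_1=8\sqrt2$. For bounded $C_1$
this order of $k$ is the true one. Indeed, $\beta=g$ and $\varepsilon=0$ give
$\hat\beta=0$, so \eqref{eq:goal} implies
$\sqrt k\le C_1\|g\|_1/\|g\|_2=O(C_1\ln d)$.

\end{document}
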